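# Conformal Prediction Under Dependent Corruptions: The Price Is Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privileged conformal prediction calibrates on partly corrupted data, using training-only information $Z$ that determines each sample's corruption probability $\varepsilon(Z)$. We ask what these probabilities are worth when the corruptions may depend on one another arbitrarily. The published guarantee, stated for exchangeable data, then fails. At a constant corruption rate $\varepsilon$, the method can lose a fraction $\varepsilon$ of its coverage, as much as under adversarial corruption. We show that for $\varepsilon\le 1/2$ the unavoidable loss is exactly a fraction $\varepsilon^2$, and give a simple method that attains it in finite samples. For general corruption probabilities, we characterize the best possible guarantee and find a sharp transition: valid and informative calibration at level $1-\alpha$ is possible if and only if $\alpha>\mathbb E\,\kappa(\varepsilon(Z))$, for an explicit function $\kappa$. We also show that selecting among $K$ models on data that share the corruptions raises the loss linearly in $K$.

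## 1 Introduction

### 1.1 Motivation

Feldman and Romano [1] study prediction sets calibrated on data with missing or noisy entries. They assume that privileged information (PI), such as an annotator's expertise, explains which samples are corrupted. Their method, *privileged conformal prediction* (PCP), uses the corruption mechanism only through the probability that each single sample is corrupted.

Corruptions, however, often arrive together. One outage or one ambiguous instruction can spoil many similar samples, and enlarging the same data collection does not average this out. The individual probabilities may be known from experience while their joint law is not. What coverage can the individual probabilities alone guarantee?

### 1.2 Problem setup

Let $N=n+1$. For $i\le N$, let $(X_i,Y_i)$ be the clean features and response, $Z_i$ the PI, and $M_i\in\{0,1\}$ the corruption indicator. Sample $N$ is the test point. Until Section 3.4, the score function $\mathcal S$ is fixed in advance, and $S_i=\mathcal S(X_i,Y_i)\in\mathbb R$. Set $\bar S_i=S_i$ if $M_i=0$, and $\bar S_i=+\infty$ otherwise.

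Fix the law $P_Z$ and a known function $\varepsilon:\mathcal Z\to[0,1)$ with $\mathbb E\,\varepsilon(Z)>0$, and write $\pi=1-\varepsilon$. Let $\mathcal F$ be generated by $(S_j,Z_j)_{j\le N}$. The class $\mathcal P_n$ consists of all laws satisfying the following two conditions.

- **(A1)** The triples $(S_i,Z_i,M_i)_{i\le N}$ are exchangeable, and $Z_i\sim P_Z$.
- **(A2)** $\mathbb P(M_i=1\mid\mathcal F)=\varepsilon(Z_i)$ for every $i$.

Thus the PI explains each corruption, and the dependence between corruptions is unrestricted. For i.i.d. triples, (A2) is the conditional independence assumption of [1], applied to the scores.

**Example 1 (Shared instructions).** An annotator's expertise $Z_i$ determines their error rate across labeling campaigns. In any one campaign, an ambiguous instruction may lead all annotators to mislabel the same kind of image.

**Example 2 (Outages).** The PI records the time and place of a measurement, and the long-run failure rate there is known. A single failure removes an entire region or time window.

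A *rule* is a sequence of possibly randomized thresholds $Q_n$ computed from $(Z_i,M_i,\bar S_i)_{i\le n}$. It outputs the set $\{y:\mathcal S(X_N,y)\le Q_n\}$. Its *guarantee* is
$$\inf_n\ \inf_{\mathbb P\in\mathcal P_n}\mathbb P(S_N\le Q_n).$$

Since $Q_n=\infty$ always covers, we also need a measure of efficiency. A rule has *working level* $u\in(0,1)$ if, for every i.i.d. law satisfying (A1)–(A2) and every real $t$,
$$\mathbb P(S_1\le t)>u\quad\Longrightarrow\quad \mathbb P(Q_n\le t)\to1 .$$
That is, when the data happen to be independent, the threshold is asymptotically at most the $u$-quantile of the scores. A rule is *informative* if it has some working level $u<1$. The *price of dependence* is
$$\Delta(u)=u-\sup\{\text{guarantee of a rule with working level }u\}.$$

### 1.3 Our contribution

At a constant corruption rate $\varepsilon\le1/2$, our results compare with existing methods as follows.

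| Method, at working level $u$ | Coverage under arbitrary dependence |
|---|---|
| PCP | worst case $u(1-\varepsilon)$ (Proposition 1) |
| Worst-case imputation | certifies $u(1-\varepsilon)$ (Section 3.1) |
| Proposed method | at least $u(1-\varepsilon^2)$ for every $n$ (Theorem 1) |
| Any rule | worst case at most $u(1-\varepsilon^2)$ (Theorem 3) |

The proposed method applies to every function $\varepsilon(\cdot)$ and does not use the test PI. We also characterize $\Delta(u)$ exactly for every $\varepsilon(\cdot)$ (Theorem 2), find the levels $\alpha$ at which an informative valid rule exists (Theorem 3), and compute the additional price of model selection (Theorem 4).

## 2 Background and related work

### 2.1 Conformal prediction

Split conformal prediction [3] at level $u$ takes the $\lceil u(m+1)\rceil$-th smallest of $m$ calibration scores, or $+\infty$ if this rank exceeds $m$. It covers with probability at least $u$ whenever these scores and the test score are exchangeable.

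### 2.2 Weighted and privileged conformal prediction

In our setting, weighted conformal prediction (WCP) [4] gives each clean score the weight $1/\pi(Z_i)$ and places the test weight at $+\infty$. PCP replaces the unavailable test weight by a conformal $(1-\beta)$-quantile of the calibration weights, where $\beta\in(0,\alpha)$. It compensates by running at level $1-\alpha+\beta$.

**Proposition 1.** *Let $\varepsilon$ be constant and let $u=1-\alpha+\beta$. Then*
$$\lim_{n\to\infty}\ \inf_{\mathbb P\in\mathcal P_n}\mathbb P\big(S_N\le Q^{\rm PCP}\big)=u(1-\varepsilon).$$

See Appendix A.1 for the proof. The laws used there satisfy all hypotheses of [1, Theorem 1], which is restated in [2]. That theorem is correct for i.i.d. samples, but not under exchangeability alone. Its proof appeals to WCP, and the weighted exchangeability that WCP needs can fail when corruptions are dependent.

### 2.3 Additional related work

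The follow-up work [2] studies inaccurate weights, whereas ours are exact. Conformal prediction under contamination is analyzed in [5, 6], and under adversarial poisoning of the calibration set in [7]. To our knowledge, the best guarantee previously available on $\mathcal P_n$ is the adversarial one of Section 3.1, which is an instance of Manski's worst-case bounds [8].

In survey terms, we know only the first-order inclusion probabilities. Wieczorek [9] develops conformal methods for several known sampling designs. Lunde et al. [10] treat complex missingness in arrays under invariance conditions. Chen, Valiant and Valiant [11] estimate means of worst-case data when the joint sampling law is known.

We borrow three ideas. Unnormalized weighting goes back to Horvitz and Thompson [12], and appears in conformal form in [13]. Lemma 1 is a bounded-rate counterpart of the crossing-time bound of Brown, de la Peña and Sit [14]. The random lookup table in Appendix A.3 is a variant of a standard device for distribution-free impossibility results; see, e.g., [15].

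## 3 Proposed method

### 3.1 A naive approach: worst-case imputation

One can apply split conformal prediction at level $1-\alpha$ to the scores $\bar S_i$. These are exchangeable and $S_N\le\bar S_N$, so the rule is valid. To measure its cost, define
$$\Psi(x)=\int_0^x\varepsilon^\downarrow(v)\,dv,$$
where $\varepsilon^\downarrow$ is the decreasing rearrangement of $\varepsilon(Z)$. This is the largest expected corrupted mass in a subpopulation of size $x$. The function $\Psi$ is concave, and $x-\Psi(x)$ is strictly increasing. By the usual formula for a tail average [16],
$$\Psi(x)=\eta x+\mathbb E(\varepsilon(Z)-\eta)_+\quad\text{for any $(1-x)$-quantile $\eta$ of }\varepsilon(Z).\tag{1}$$

For an i.i.d. law with $F=\mathbb P(S\le t)>u$,
$$\mathbb P(\bar S>t)=1-F+\mathbb E[\varepsilon(Z)\mathbf 1\{S\le t\}]\le 1-F+\Psi(F)<1-u+\Psi(u).\tag{2}$$
By the law of large numbers, the naive rule with $1-\alpha=u-\Psi(u)$ has working level $u$. Hence $\Delta(u)\le\Psi(u)$. This cost is linear in the corruption rate, and the rule returns the whole label space once a fraction $\alpha$ of the data is corrupted.

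### 3.2 Our main proposal: Two-Budget Conformal Prediction

Worst-case imputation charges for every corrupted sample. We use it only to confine the uncovered samples to a small set determined by the clean data. By (A2), the corruptions inside such a set occur at their nominal rate on average, whatever their dependence. This gives a second factor of $\varepsilon$.

> **Algorithm 1: Two-Budget Conformal Prediction (TBCP)**
>
> **Input:** Calibration data, budgets $a,b\ge0$, and a function $h$ with $\varepsilon\le h\le1$. The budgets and $h$ are fixed in advance.
>
> **Process:** Set $c=(1-h)/\pi\in[0,1]$. Let $Q^{\rm TB}$ be the infimum of all real $t$ satisfying both
> $$\|c\|_\infty+\sum_{i\le n:\,M_i=0}c(Z_i)\mathbf 1\{S_i>t\}\le aN,\tag{3}$$
> $$\|h\|_\infty+\sum_{i\le n}h(Z_i)\mathbf 1\{\bar S_i>t\}\le bN,\tag{4}$$
> with $\inf\emptyset=+\infty$.
>
> **Output:** The set $\{y:\mathcal S(X_N,y)\le Q^{\rm TB}\}$.

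**Theorem 1.**

*(i) Suppose the samples are exchangeable and $\mathbb P(M_i=1\mid\mathcal F)\le\varepsilon(Z_i)$ for every $i$. Then, for every $n$,*
$$\mathbb P(S_N\le Q^{\rm TB})\ge1-a-b.$$

*(ii) Given $u\in(0,1)$, let $\eta$ be a $(1-\Psi(u))$-quantile of $\varepsilon(Z)$, and take*
$$h=\max(\varepsilon,\eta),\qquad a=(1-\eta)(1-u),\qquad b=\eta(1-u)+\Psi(\Psi(u)).$$
*Then TBCP has working level $u$ and guarantee at least $u-\Psi(\Psi(u))$.*

See Appendix A.2 for the proof. The cost $\Psi$ of the naive approach is replaced by $\Psi\circ\Psi$. Validity needs only upper bounds on the corruption probabilities, and $P_Z$ is used only for tuning.

### 3.3 The exact price of dependence

Some dependence is visible. For example, far more samples may be corrupted than $\varepsilon$ predicts. A rule can respond by enlarging its set, at no cost to its working level. We now describe the dependence that a rule cannot detect.

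Let $Z\sim P_Z$, a *type* $V$ and a *scenario* $\Theta$ be independent, with $V$ and $\Theta$ uniform on $[0,1)$. Each sample has its own type, and all samples share the scenario. A *$u$-pattern* consists of bounded measurable functions $s(z,v)$ and $t(\theta)$, and a measurable kernel $\xi(z,v,\theta)$, such that everywhere
$$0\le\xi\le\frac1{\pi(z)},\qquad\int\xi\,d\theta=1,\qquad\int\xi\,dv=1,\tag{5}$$
$$\mathbb E\big[\xi(Z,V,\theta)\,\mathbf 1\{s(Z,V)\le t(\theta)\}\big]\ge u.\tag{6}$$

In scenario $\theta$, a sample has score $s$ and is clean with probability $\pi\xi$. The first integral in (5) ensures (A2). The second makes every scenario look like independent corruption. We call the left side of (6) the *apparent coverage* of $t(\theta)$. Let
$$\Gamma(u)=\inf_{u\text{-patterns}}\mathbb P\big(s(Z,V)\le t(\Theta)\big)$$
be the infimum of the *true coverage*.

**Theorem 2.** *For every $P_Z$, $\varepsilon(\cdot)$ and $u\in(0,1)$,*
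$$\Delta(u)=u-\Gamma(u).$$
*Moreover, every rule with working level $u$, even one that sees the test PI, has $\limsup_n\mathbb P_n(S_N\le Q_n)\le\Gamma(u)$ for suitable $\mathbb P_n\in\mathcal P_n$. These laws can be chosen with $(S_i,Z_i)$ i.i.d. If $P_Z$ is non-atomic, they can also satisfy $(M_i)_{i\le N}\perp\!\!\!\perp(S_i)_{i\le N}\mid(Z_i)_{i\le N}$.*

The proof, in Appendix A.3, constructs rules whose guarantees approach $\Gamma(u)$. To evaluate $\Gamma$, define
$$g(p)=p\sum_{k\ge0}(1-kp)_+,\qquad\kappa(e)=1-g(1-e).$$
Then $\kappa(e)=e^2$ for $e\le1/2$, and $\kappa(e)\to1/2$ as $e\to1$.

**Theorem 3.** *Let $u\in(0,1)$ and $\alpha^*=\mathbb E\,\kappa(\varepsilon(Z))$.*

*(i) If $\varepsilon$ is constant, then $\Delta(u)=u\,\kappa(\varepsilon)$.*

*(ii) In general, $u\alpha^*\le\Delta(u)\le\alpha^*+1-u$. An informative rule with guarantee at least $1-\alpha$ exists if and only if $\alpha>\alpha^*$.*

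*(iii) With $\ell=\min(u,2-2u)$,*
$$\tfrac14\Psi(\Psi(\ell))\le\Delta(u)\le\Psi(\Psi(u)).$$

See Appendix A.4 for the proof. By (i), TBCP is exactly optimal at every constant rate $\varepsilon\le1/2$. By (iii) and concavity, its loss is within a factor $4u/\ell$ of optimal for every $\varepsilon(\cdot)$.

### 3.4 Scores selected on corrupted data

If the training split shares the corruptions of the calibration split, the fitted model may be worst exactly where the calibration data are missing. To quantify this, suppose that training selects one of $K$ fixed score functions. Write $S_i=(S_i^1,\dots,S_i^K)$, and impose (A1)–(A2) on these vectors.

A rule now outputs an index $\hat k$ and a threshold $Q_n$, and it covers when $S_N^{\hat k}\le Q_n$. It has working level $u$ if, under every i.i.d. law, $\max_k\mathbb P(S_1^k\le t)>u$ implies $\mathbb P(Q_n\le t)\to1$. For absolute residuals, this asks for an interval asymptotically no longer than that of the best predictor. Let $\Delta_K(u)$ be the resulting price.

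**Theorem 4.**

*(i) If the $N$ samples are exchangeable given $\hat k$, then TBCP applied to the selected score covers with probability at least $1-a-Kb$.*

*(ii) Let $\varepsilon$ be constant and let $\tau=1-\pi u$. If $K\tau\le\pi$, then*
$$\Delta_K(u)=u\varepsilon^2+(K-1)\varepsilon\tau .$$

See Appendix A.5 for the proof. The condition in (i) holds when $\hat k$ is computed on a training split that is jointly exchangeable with the other samples. The price in (ii) equals $u\varepsilon-\varepsilon(1-K\tau)$. So about $1/\tau$ candidate models suffice to bring it near the linear cost of the naive approach.

## 4 Applications

The numbers in this section are exact consequences of the results above.

### 4.1 Twenty percent corruption at 90% coverage

Let $\varepsilon\equiv0.2$ and $\alpha=0.1$. PCP with $\beta=0.005$, the value used in [1], has limiting worst-case coverage $72.4\%$. On large i.i.d. samples, the naive rule returns the whole label space.

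TBCP takes $u=0.9375$ and $a=b=0.05$. Counting the test point as excluded, it excludes at most $0.05N$ clean samples. It also checks that these and the corrupted samples together number at most $0.25N$. This guarantees $90\%$ coverage under any dependence, and no rule with a smaller working level does.

### 4.2 Expert and non-expert annotators

Suppose a fraction $m\le u$ of the samples is corrupted at rate $e\le1/2$, and the rest are always clean. Then $\Delta(u)=me^2$. The upper bound is Theorem 1. The lower bound is (7) in Appendix A.4, with $f=1$ on the non-expert group. The table compares three mechanisms that all corrupt $20\%$ of the data on average.

| Corruption probabilities | $\alpha^*$ | Smallest working level that guarantees $90\%$ |
|---|---|---|
| $0.2$ on all samples | $0.04$ | $93.75\%$ |
| $0.4$ on half of the samples | $0.08$ | $98\%$ |
| $0.8$ on a quarter of the samples | $0.10$ | no informative rule exists |

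## 5 Discussion and impact statement

Individual corruption probabilities remain useful under arbitrary dependence. They reduce the coverage loss from first order to second order, although they cannot remove it. At a constant rate, $90\%$ coverage is attainable by an informative rule exactly when $\varepsilon<\sqrt{0.1}\approx31.6\%$. Worst-case imputation requires $\varepsilon<10\%$.

The results have three limitations. For general $\varepsilon(\cdot)$ and $u$, the exact price is variational, and our closed-form bounds match only up to a factor depending on $u$. Efficiency is measured on independent data, and TBCP returns the whole label space after an unusually large outage. Finally, the quadratic guarantee needs a score that is fixed in advance or chosen from a short list. By Theorem 4, a practitioner who suspects shared corruptions should train the model on a separately collected dataset, since a random split does not remove the dependence.

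## Appendix A. Theoretical results

We write $c_i=c(Z_i)$, and similarly for other functions of the PI.

### A.1 Proof of Proposition 1

All weights are equal. Hence, for $n\ge1/\beta$, PCP is split conformal prediction at level $u$ on the clean calibration scores. Given $(M_i)_{i\le N}$ with $M_N=0$, these scores and $S_N$ are exchangeable. So the coverage is at least $u\,\mathbb P(M_N=0)=u(1-\varepsilon)$.

For the converse, let $(S_i,Z_i)$ be i.i.d. with $S_i$ uniform on $[0,1]$, and fix $\delta\in(0,1-u)$. Corrupt the samples with $S_i\le\delta$ independently with probability $\varepsilon$. Toss one further independent coin with heads probability $\varepsilon$. On heads, corrupt all other samples, and on tails, none of them. Then (A1)–(A2) hold.

On heads, the number of clean samples tends to infinity and all their scores are at most $\delta$. So $Q^{\rm PCP}\le\delta$ with probability tending to one. On tails, the fraction of clean scores below $u+\delta$ tends to $(u+\delta-\varepsilon\delta)/(1-\varepsilon\delta)>u$. So $Q^{\rm PCP}\le u+\delta$ with probability tending to one. The coverage is therefore at most $\varepsilon\delta+(1-\varepsilon)(u+\delta)+o(1)$. Let $\delta\to0$. ∎

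### A.2 Proof of Theorem 1

**(i)** Let $Q^*$ be the infimum of all real $t$ with
$$\sum_{i\le N}c_i(1-M_i)\mathbf 1\{S_i>t\}\le aN,\qquad\sum_{i\le N}h_i\mathbf 1\{S_i>t\}\le bN.$$
Conditions (3) and (4) imply these inequalities, so $Q^*\le Q^{\rm TB}$. Let $R=\{i\le N:S_i>Q^*\}$. Since $Q^*$ is a symmetric function of the $N$ samples, exchangeability gives
$$\mathbb P(S_N>Q^{\rm TB})\le\mathbb P(N\in R)=\mathbb E|R|/N.$$

The two sums are right-continuous step functions of $t$. Therefore $\sum_{i\in R}c_i(1-M_i)\le aN$ and $\sum_{i\in R}h_i\le bN$, and this remains true when $Q^*=\pm\infty$.

Let $B$ be the largest set of the form $\{i\le N:S_i>t\}$ with $\sum_{i\in B}h_i\le bN$. Then $B$ is $\mathcal F$-measurable and $R\subseteq B$. As $c_i\le1$,
$$|R|=\sum_{i\in R}c_i(1-M_i)+\sum_{i\in R}\big[1-c_i(1-M_i)\big]\le aN+\sum_{i\in B}\big[1-c_i(1-M_i)\big].$$
Given $\mathcal F$, the last sum has expectation at most $\sum_{i\in B}(1-c_i\pi_i)=\sum_{i\in B}h_i\le bN$. Thus $\mathbb E|R|\le(a+b)N$.

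**(ii)** We have $0<\Psi(u)\le\mathbb E\,\varepsilon(Z)<\mathbb P(\varepsilon(Z)>0)$ and $\varepsilon<1$, so $0<\eta<1$. Take an i.i.d. law and $t$ with $\mathbb P(S\le t)>u$. After division by $N$, the left side of (3) converges to
$$\mathbb E[(1-h(Z))\mathbf 1\{S>t\}]\le(1-\eta)\,\mathbb P(S>t)<a.$$
By (2) and (1), the left side of (4), divided by $N$, converges to
$$\mathbb E[h(Z)\mathbf 1\{\bar S>t\}]\le\eta\,\mathbb P(\bar S>t)+\mathbb E(\varepsilon(Z)-\eta)_+<\eta(1-u)+\Psi(\Psi(u))=b.$$
Hence $\mathbb P(Q^{\rm TB}\le t)\to1$. Finally, $1-a-b=u-\Psi(\Psi(u))$. ∎

### A.3 Proof of Theorem 2

Finitely many scenarios or types can be encoded as subintervals of $[0,1)$, and the probabilities of the types may depend on $z$. We use this freely.

**Step 1: $\Gamma$ is continuous on $(0,1)$.** Let $u<u'<1$ and $\delta=(u'-u)/(1-u)$. To a $u$-pattern, add a type of probability $\delta$ with $\xi=1$ and a score below every $t(\theta)$. Scale the probabilities of the other types by $1-\delta$. The result is a $u'$-pattern, so $\Gamma(u)\le\Gamma(u')\le\Gamma(u)+\delta$.

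**Step 2: no rule does better than $\Gamma(u)$.** Take a rule with working level $u$, and a $u'$-pattern with $u'>u$ and true coverage $\gamma$. Draw $\Theta$ and i.i.d. pairs $(Z_i,V_i)$, and set $S_i=s(Z_i,V_i)$. Given all these variables, let the samples be clean independently, with probabilities $\pi(Z_i)\xi(Z_i,V_i,\Theta)$. This law is in $\mathcal P_n$ because $\int\xi\,d\theta=1$.

Since $\int\xi\,dv=1$, each $\theta$ also defines an i.i.d. law $\mathbb P^\theta$ satisfying (A1)–(A2). Under $\mathbb P^\theta$, the type has density $\xi(Z,\cdot,\theta)$ given $Z$, the score is $s(Z,V)$, and $M$ is Bernoulli$(\varepsilon(Z))$ given $(Z,V)$.

Conditionally on $\Theta=\theta$, the observed calibration data and $Z_N$ have exactly the same joint law as under $\mathbb P^\theta$. By (6), $\mathbb P^\theta(S\le t(\theta))>u$. The working level therefore gives $\mathbb P(Q_n>t(\theta)\mid\Theta=\theta)\to0$ for each $\theta$. By dominated convergence,
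$$\mathbb P(S_N\le Q_n)\le\mathbb P(S_N\le t(\Theta))+\mathbb P(Q_n>t(\Theta))=\gamma+o(1).$$
Take the infimum over patterns and let $u'\downarrow u$. This gives $\limsup_n\inf_{\mathcal P_n}\mathbb P(S_N\le Q_n)\le\Gamma(u)$.

Now suppose that $P_Z$ is non-atomic. Partition $\mathcal Z$ into $N^3$ cells of equal probability. Draw a table that assigns an independent uniform type to each cell, and let $V_i$ be the entry for the cell of $Z_i$. For every fixed table, the resulting law is in $\mathcal P_n$ and $S_i$ is a function of $Z_i$. So the stated joint conditional independence holds.

Two samples share a cell with probability at most $1/N$. Hence the law averaged over tables is within total variation $1/N$ of the law above. Some table gives coverage no larger than the average, so the same bound holds.

**Step 3: a rule that approaches $\Gamma(u)$.** Fix a large integer $J$, and set
$$\delta=1/J,\qquad p(z)=\lceil J\pi(z)\rceil/J,\qquad u_J=u-\mathbb E\big[1-\pi(Z)/p(Z)\big].$$
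Since $\pi>0$, we have $u_J\to u$. Assume that $u_J>2\delta$. A *bin* $G$ is a level set of $p$ with positive probability, and $p_G$ is the value of $p$ on it. With the convention $0/0=0$, define
$$\xi_i=\frac1{p_i}\Big(1-M_i\,\frac{1-p_i}{\varepsilon_i}\Big).$$
Then $0\le\xi_i\le1/p_i\le J$ and $\mathbb E[\xi_i\mid\mathcal F]=1$. Also, $\xi_i=1/p_i$ for clean samples, and $\xi_i=1$ whenever $p_i=1$.

Let $n_G$ be the number of calibration samples in $G$. The rule checks three conditions:

- every bin has $n_G\ge2J^4$;
- $\sum_G|n_G/n-P_Z(G)|\le\delta/2$;
- in every bin, the mean of the $\xi_i$ is within $\delta^3/2$ of $1$.

If a check fails, it returns $+\infty$. Otherwise it returns
$$Q_n=\inf\Big\{t:\ \frac1N\sum_{i\le n}\frac{\mathbf 1\{\bar S_i\le t\}}{p_i}\ge u_J\Big\}.$$

Under an i.i.d. law, the checks pass with probability tending to one. The average in the display converges to $\mathbb E[(\pi/p)\mathbf 1\{S\le t\}]$, which exceeds $u_J$ when $\mathbb P(S\le t)>u$. So the rule has working level $u$.

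**Step 4: its guarantee.** Let $N_G$ and $\bar\xi_G$ be the bin counts and bin means over all $N$ samples. Adding the test sample changes the frequency vector by at most $2/N\le\delta/2$ in $\ell^1$. It changes a bin mean by at most $J/(2J^4)=\delta^3/2$. So the checks imply, almost surely:

- (a) every $N_G$ is positive, and $\sum_G|N_G/N-P_Z(G)|\le\delta$;
- (b) $|\bar\xi_G-1|\le\delta^3$ for every $G$.

If (a) and (b) hold, define $Q^*$ by the formula for $Q_n$, with the sum taken over $i\le N$. Otherwise set $Q^*=\infty$. Then $Q^*\le Q_n$ and $Q^*$ is symmetric. So the coverage is at least $\mathbb E\gamma$, where
$$\gamma=\frac1N\sum_{i\le N}\mathbb P(S_i\le Q^*\mid\mathcal F).$$

Condition on $\mathcal F$. If (a) fails, then $\gamma=1$. Otherwise, we turn the conditional law of the corruptions into a pattern.

*Scenarios.* Let $q_m$ be the conditional probability of the corruption vector $m$. Let $\mathcal M$ be the set of $m$ with $q_m>0$ and $Q^*(m)<\infty$. Each $m\in\mathcal M$ is a scenario of probability $(1-\delta)q_m$, with $t(m)=Q^*(m)$. One more scenario $\star$ has the remaining probability $q_\star\ge\delta$, with $t(\star)=\max_iS_i$.

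*Types.* For $z\in G$, each sample $i$ in $G$ is a type with probability $(1-\delta)/N_G$ and score $S_i$. One more type $0$ has probability $\delta$ and score $\min_iS_i$. On the null set outside the bins, take $\xi=1$ and any constant score.

*Kernel.* For $z\in G$, set $\xi(i,m)=\xi_i(m)$ and
$$\xi(i,\star)=1+\frac{1-\delta}{q_\star}\sum_{m\in\mathcal M}q_m\big(1-\xi_i(m)\big),\qquad\xi(0,\theta)=1+\frac{1-\delta}{\delta}\big(1-\bar\xi_G(\theta)\big),$$
where $\bar\xi_G(\theta)$ is the mean of $\xi(i,\theta)$ over the samples in $G$. Both integrals in (5) equal $1$ by construction.

It remains to check the range of $\xi$. Since $\sum_mq_m\xi_i(m)=1$,
$$q_\star\,\xi(i,\star)=\delta+(1-\delta)\sum_{m\notin\mathcal M}q_m\xi_i(m).$$
So $\xi(i,\star)$ is a convex combination of numbers in $[0,1/p_G]$. By (b) and $q_\star\ge\delta$, we have $|\bar\xi_G(\theta)-1|\le\delta^2$ in every scenario, and hence $|\xi(0,\theta)-1|\le\delta$. If $p_G<1$, then $1/p_G\ge1+\delta$. If $p_G=1$, the kernel is identically $1$. In all cases $0\le\xi\le1/p_G\le1/\pi(z)$.

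*Apparent coverage.* It equals $1$ in scenario $\star$. In scenario $m$, let $A_G$ be the mean of $\xi_i\mathbf 1\{S_i\le Q^*\}$ over the samples in $G$. Then $|A_G-1|\le1$ and $\sum_G(N_G/N)A_G\ge u_J$. By (a), the apparent coverage is at least
$$(1-\delta)\sum_GP_Z(G)A_G\ge(1-\delta)(u_J-\delta)\ge u_J-2\delta.$$

*True coverage.* Type $i$ is covered with probability $\delta+(1-\delta)\mathbb P(S_i\le Q^*\mid\mathcal F)$. Type $0$ adds at most $\delta$, and so does replacing $N_G/N$ by $P_Z(G)$. The true coverage is thus at most $\gamma+3\delta$.

It follows that $\gamma\ge\Gamma(u_J-2\delta)-3\delta$, for every $n$ and every law in $\mathcal P_n$. By Step 1, this bound tends to $\Gamma(u)$ as $J\to\infty$. ∎

### A.4 Proof of Theorem 3

By Theorem 2, it suffices to bound $\Gamma$.

**Lower bounds in (i) and (ii).** Fix $z$, and write $\pi=\pi(z)$, $\nu=\lfloor1/\pi\rfloor$ and $r=1-\nu\pi$. Divide the scenarios into the intervals
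$$I_0=[0,r),\qquad I_k=[r+(k-1)\pi,\ r+k\pi),\quad 1\le k\le\nu.$$
Divide the types into classes $A_0,\dots,A_\nu$, where $A_1$ has probability $r$ and every other class has probability $\pi$. The score of $A_k$ is the left endpoint of $I_k$, and $t(\theta)=\theta$.

In the scenarios of $I_k$, class $A_k$ is clean with probability $1$. In those of $I_1$, class $A_0$ is also clean, with probability $1-r/\pi$. All other clean probabilities are $0$. These probabilities average to $\pi$ over types and over scenarios, so dividing them by $\pi$ gives a kernel satisfying (5).

Every clean sample has score at most $t(\theta)$, so the apparent coverage is $1$. The true coverage is
$$\pi+r\nu\pi+\pi^2\sum_{k=2}^{\nu}(\nu-k+1)=\pi\Big(1+\nu r+\frac{\pi\nu(\nu-1)}2\Big)=g(\pi).$$

Now take $f:\mathcal Z\to[0,1]$ with $\mathbb Ef(Z)=u$. With probability $f(z)$, draw the type as above. Otherwise, use a type with score $2$ and $\xi=1$. This is a $u$-pattern with true coverage $\mathbb E[f(Z)g(\pi(Z))]$. Hence
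$$\Delta(u)\ge\mathbb E\big[f(Z)\,\kappa(\varepsilon(Z))\big].\tag{7}$$
The choice $f\equiv u$ gives $\Delta(u)\ge u\alpha^*$.

**Upper bounds in (i) and (ii).** Take any $u$-pattern and fix $z$. Let $W$ be the uniformly distributed rank of $s(z,V)$, with ties broken by an independent uniform variable. Define
$$T_\theta=\mathbb P\big(s(z,V)\le t(\theta)\big),\qquad C_\theta(x)=\mathbb E\big[\pi(z)\,\xi(z,V,\theta)\,\mathbf 1\{W\le x\}\big].$$
By (5), the random function $C_\Theta$ satisfies the hypotheses of Lemma 1 in Appendix A.6. The quantity $U(z,\theta)=C_\theta(T_\theta)/\pi(z)$ is the apparent coverage given $Z=z$. So $U\le1$ and $\mathbb E\,U(Z,\theta)\ge u$. Applying Lemma 1 with $\lambda=1$ and averaging over $z$ gives
$$\Gamma(u)\ge\mathbb E\,g(\pi(Z))-2(1-u)=1-\alpha^*-2(1-u).$$
This is the upper bound in (ii).

If $\pi$ is constant, apply the same argument once, with the pair $(Z,V)$ as the type. Then $U\ge u$ in every scenario, and Lemma 1 with $\lambda=u$ gives $\Gamma(u)\ge u\,g(\pi)$. This proves (i).

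**The transition in (ii).** If $\alpha>\alpha^*$, then $\Gamma(u)>1-\alpha$ for $u$ near $1$, and Theorem 2 provides an informative valid rule. If $\alpha\le\alpha^*$, then $\Gamma(u)\le u(1-\alpha^*)<1-\alpha$ for every $u<1$.

**Part (iii).** The upper bound is Theorem 1. For the lower bound, use $V$ to generate a tie-breaking variable and an independent fair sign $\sigma$. Let $W$ be the uniformly distributed rank of $-\varepsilon(Z)$, so that $\mathbb E[\varepsilon(Z)\mathbf 1\{W\le x\}]=\Psi(x)$. Take two equally likely scenarios $\theta=\pm1$, and set
$$\xi=1+\theta\sigma\,\varepsilon(Z)\,\mathbf 1\{W\le\ell\}.$$
Since $1+\varepsilon\le1/\pi$, this kernel satisfies (5).

Let $x=u-(\ell+\Psi(\ell))/2$. The definition of $\ell$ gives $x\ge0$ and $\ell+x\le1$. Let $y$ solve $y+\Psi(y)=2\Psi(\ell)$, so that $\Psi(\ell)\le y\le\ell$. Assign

- score $0$ on $\{W\le\ell,\ \sigma=-1\}\cup\{\ell<W\le\ell+x\}$;
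- score $1$ on $\{W\le y,\ \sigma=+1\}$;
- score $2$ elsewhere.

Set $t(-1)=0$ and $t(+1)=1$. The two apparent coverages are
$$\frac{\ell+\Psi(\ell)}2+x=u\qquad\text{and}\qquad\frac{\ell-\Psi(\ell)}2+x+\frac{y+\Psi(y)}2=u.$$
The true coverage is $\ell/2+x+y/4=u-\Psi(y)/4$, which is at most $u-\Psi(\Psi(\ell))/4$. ∎

### A.5 Proof of Theorem 4

**(i)** Define $R$ as in Appendix A.2 for the selected score, and define $B_k$ for each of the $K$ scores. Exchangeability given $\hat k$ bounds the miscoverage by $\mathbb E|R|/N$. The set $B=\bigcup_kB_k$ is $\mathcal F$-measurable, contains $R$, and satisfies $\sum_{i\in B}h_i\le KbN$. The computation in Appendix A.2 then gives $\mathbb E|R|\le(a+Kb)N$.

**(ii)** For constant $\varepsilon$, the parameters in Theorem 1(ii) are $h=\varepsilon$, $a=\pi(1-u)=\tau-\varepsilon$ and $b=\varepsilon\tau$. We must show that the supremum of the guarantees is $1-a-K\varepsilon\tau$.

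*Attainment.* Split the calibration data in half. On the first half, run TBCP with budgets $(a,b)$ for each score, and let $\hat k$ minimize the threshold. On the second half, run TBCP for score $\hat k$ with budgets $(a+\delta,b+\delta)$. By (i), the guarantee is at least $1-a-Kb-(K+1)\delta$.

Take an i.i.d. law with $\max_k\mathbb P(S^k\le t)>u$. By Theorem 1(ii), with probability tending to one, score $\hat k$ satisfies (3) and (4) at $t$ on the first half. For all $K$ scores, the normalized sums on the two halves differ by $o_{\mathbb P}(1)$. So the final threshold is at most $t$ with probability tending to one, and the rule has working level $u$. Let $\delta\to0$.

*Impossibility.* Fix $u'\in(u,1)$, and let $\tau'=1-\pi u'$ and $a'=\tau'-\varepsilon$. Divide the types into classes $A_1,\dots,A_K$ of probability $\tau'$ each, and a class $A_0$ of probability $1-K\tau'\ge\varepsilon$.

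Scenario $k\in\{0,\dots,K\}$ has probability $\mathbb P(A_k)$. In it, class $A_k$ is corrupted with probability $\varepsilon/\mathbb P(A_k)$ and all other classes are clean. The corresponding kernel satisfies (5). Score $k$ equals $0$ outside $A_k$, equals $1$ on a part of $A_k$ of probability $\varepsilon$, and equals $2$ on the remaining part, of probability $a'$.

In scenario $k\ge1$, score $k$ has apparent coverage $(1-\tau')/\pi=u'$ at the threshold $t(k)=0$. In scenario $0$, every score has apparent coverage $1-a'/\pi=u'$ at $t(0)=1$. As in Step 2 of Appendix A.3, every rule with working level $u$ has $Q_n\le t(\Theta)$ with probability tending to one.

The test type is independent of $(\hat k,\Theta)$. Whichever score is selected, it exceeds $0$ with probability $\tau'$ and exceeds $1$ with probability $a'$. So the limiting miscoverage is at least
$$K\tau'\cdot\tau'+(1-K\tau')a'=a'+K\varepsilon\tau'.$$
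Let $u'\downarrow u$. ∎

### A.6 Lemma about crossing times

**Lemma 1.** *Let $\pi\in(0,1]$. Let $C$ be a random nondecreasing, $1$-Lipschitz function on $[0,1]$ with $C(0)=0$ and $\mathbb E\,C(x)=\pi x$. For every random $T\in[0,1]$ and every $\lambda\in(0,1]$,*
$$\mathbb E\,T\ge\lambda\,g(\pi)-2\,\mathbb E\big(\lambda-C(T)/\pi\big)_+ .$$

*Proof.* Put $\nu=\lfloor1/\pi\rfloor$, $d=\lambda\pi$, $I=T-C(T)\ge0$ and $D=(d-C(T))_+$.

For $x\le T$, we have $C(x)\ge(x-I)_+$, because $x-C(x)$ is nondecreasing and $C\ge0$. For $x>T$, we have $C(x)\ge C(T)\ge d-D$. In both cases,
$$C(x)\ge\min\{d,(x-I)_+\}-D.$$

At $x=kd$, the minimum is the length of $[(k-1)d,kd]\cap[I,\infty)$. Since $\nu d\le1$, we may sum over $k=1,\dots,\nu$ to get
$$\sum_{k=1}^\nu C(kd)\ge\nu d-I-\nu D.$$
Therefore
$$T=C(T)+I\ge(\nu+1)(d-D)-\sum_{k=1}^\nu C(kd).$$
Taking expectations,
$$\mathbb E\,T\ge d\sum_{k=0}^\nu(1-k\pi)-(\nu+1)\,\mathbb E D=\lambda\,g(\pi)-(\nu+1)\pi\,\mathbb E\big(\lambda-C(T)/\pi\big)_+.$$
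Finally, $(\nu+1)\pi\le2$. ∎
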